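\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Beating Graham's Bound in Preemptive Non-clairvoyant Scheduling with Prediction and Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study makespan minimization on $m$ identical machines when processing times are predicted within a known factor $\alpha$ and revealed only upon completion. For arbitrary precedence constraints known in advance, we give a deterministic preemptive algorithm with competitive ratio at most $2-10^{-24}\alpha^{-32}$ for every $m$. Thus any bounded prediction error allows a ratio bounded away from $2$. The algorithm is not polynomial time. We also prove a deterministic lower bound of $2-O(\alpha^{-4})$ for large $m$. Without preemption, and with or without precedence constraints, the optimal deterministic ratio is exactly $\alpha^2$ when $m\geq 6$ and $\alpha^2\leq 6/5$, and it is $2-\frac1m$ when $m\geq 4$ and $\alpha\geq 2$.
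\end{abstract}

\section{Introduction}

Algorithms with prediction use estimates of unknown data to overcome the lower bounds of online computation \cite{MV22}. In scheduling, the oldest such barrier is Graham's ratio $2-\frac1m$ for the makespan. List Scheduling attains it under arbitrary precedence constraints without knowing any processing time \cite{Graham66}. No deterministic non-clairvoyant algorithm does better, even with preemption \cite{SWW95}. It is natural to ask how accurate the estimates must be before this barrier can be broken.

We consider a set of jobs $\mathcal J=\{J_1,\ldots,J_n\}$ and $m\geq 2$ identical machines $M_1,\ldots,M_m$. The jobs are partially ordered by precedence constraints, which are known at time zero. A job is {\it released} when all its predecessors are completed, and is {\it available} from then until its own completion. Its processing time $p_j>0$ becomes known only when it completes, while a prediction $q_j>0$ is given at time zero. In the preemptive case a job may be interrupted and resumed on any machine. In the non-preemptive case it may not. The objective is to minimize the makespan.

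The {\it error of prediction} is at most $\alpha\geq1$ if
$$\frac{q_j}{\alpha}\leq p_j\leq\alpha q_j,\qquad 1\leq j\leq n.$$
All algorithms in this paper are deterministic, may use the bound $\alpha$, and have no restriction on running time. The competitive ratio is measured against the offline optimum of the same case, preemptive or non-preemptive.

For independent jobs, the problem was introduced by Bampis et al. \cite{BKLP23}, and their bounds were improved by Chen and Tan \cite{CT25}. In the non-preemptive case, the lower bound of \cite{CT25} is $\frac{1+\alpha^2}{2}$ for $\alpha\leq\sqrt2$ and $\min\{2-\frac1{\alpha^2},2-\frac1m\}$ otherwise. In the preemptive case, they show that the algorithm Predicted Proportional Round Robin (PPRR) has ratio at most
$$2-\frac1m-\frac{m-1}{m\alpha^2}\leq 2-\frac1{\alpha^2}.$$
For independent jobs, therefore, arbitrarily coarse predictions keep the preemptive ratio away from $2$. With precedence constraints, following an optimal schedule of the predicted instance gives ratio $\alpha^2$. To our knowledge, no bound below $2$ that is independent of $m$ was known for any $\alpha\geq\sqrt2$.

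Our main result is that such a bound exists for every $\alpha$. Let $\rho(\alpha)$ be the supremum over $m$ of the optimal preemptive ratio under arbitrary precedence constraints. In Section 3 we prove
$$2-250\,\alpha^{-4}\leq\rho(\alpha)\leq2-10^{-24}\alpha^{-32},$$
where the upper bound holds for all $\alpha\geq1$ and the lower bound for $\alpha\geq25$. Hence $\rho(\alpha)=2-\alpha^{-\Theta(1)}$ as $\alpha\to\infty$, and the guarantee of the PPRR cannot be extended to precedence constraints. The upper bound is qualitative: it improves on $2-\frac1m$ only for very large $m$, and the algorithm uses exhaustive search. We do not determine the exact exponent, nor whether knowledge of $\alpha$ is necessary.

Section 2 treats the non-preemptive case. For $m\geq6$ and $\alpha^2\leq\frac65$, we raise the lower bound for independent jobs from $\frac{1+\alpha^2}2$ to $\alpha^2$, which is tight. We also show that the main result fails without preemption.

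Scheduling with precedence constraints is difficult even when processing times are known. The classical preemptive level algorithm has ratio $2-\frac2m$ \cite{LS77}. Under a variant of the Unique Games Conjecture, no polynomial time non-preemptive algorithm has a constant ratio below $2$ \cite{Svensson11}. Bazzi and Norouzi-Fard \cite{BN15} obtained the same conclusion for the preemptive case under a stronger hypothesis. So a polynomial time version of our algorithm is unlikely even for $\alpha=1$. Our preemptive lower bound alternates wide and narrow layers of jobs, as their instances do. Our algorithm builds on the level-by-level schedule of Brent \cite{Brent74}. Its analysis passes from the absence of local inversions to a global order, an idea familiar from monotonicity testing \cite{EKKRV00}.

Makespan minimization with prediction has also been studied for independent jobs on uniform machines \cite{ZLZ22} and under a refined notion of smoothness \cite{ZZ26}. Work on non-clairvoyant scheduling with precedence constraints has largely concerned sums of completion times or flow times \cite{GGKS19,LLMS23}. Bampis et al. \cite{BEFMX26} use predictions to solve offline problems with precedence constraints efficiently. For total weighted completion time, Ayalon and Cohen \cite{AC26} proved that following an optimal schedule of the predicted instance is best possible among deterministic non-preemptive algorithms. Theorem \ref{thm:small} is a counterpart for the makespan and small errors.

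\section{Non-preemptive Scheduling}

Throughout the paper we write $r=\alpha^2$. We say that a job has {\it range} $[s,rs]$ if its prediction is $\alpha s$. Both lower bounds in this section use independent jobs and allow the algorithm to leave machines idle. We begin with small errors.

\begin{theorem}\label{thm:small}
For $m\geq6$ and $\alpha^2\leq\frac65$, the optimal competitive ratio of non-preemptive non-clairvoyant scheduling with prediction is $\alpha^2$, both for independent jobs and under precedence constraints.
\end{theorem}

\begin{proof}
The upper bound is standard. Keep the assignment and the job order of an optimal schedule for the predictions. The makespan is at most $\alpha$ times the predicted optimum, which is at most $\alpha$ times the actual optimum.

For the lower bound, take $7$ small jobs with range $[2,2r]$ and $2m-6$ large jobs with range $[3,3r]$. A job is {\it stretched} if it gets its maximum processing time. All other jobs get their minimum. A job is {\it late} if it is small and starts at time $4r$ or later, or if it is large and starts at time $3r$ or later.

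The adversary fixes each processing time when the job starts, breaking ties arbitrarily. Until a late job starts, it stretches the first three small jobs. It also stretches the first three large jobs that are the first job on their machine, and we call these machines {\it traps}. The first late job is stretched, and no job is stretched after it.

At least three small jobs are unstretched, and at most four large jobs are stretched. Put three unstretched small jobs on one machine. Pair the other four small jobs with four large jobs that include all the stretched ones, and pair the remaining large jobs. Since $5r\leq6$, the optimum is at most $6$. The first late job completes at time $6r$ or later, so it suffices to show that some job is late.

Suppose not. Since $3r<4$ and $4r<5$, no machine has four jobs, and a machine with three jobs has only small jobs. The second job of a trap is small. Let $\tau$ machines have three jobs. There are $2m+1$ jobs, so $\tau\geq1$ and at most $\tau-1$ machines have fewer than two jobs.

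If there are fewer than three traps, every machine with two jobs has a small job. This requires at least $3\tau+(m-2\tau+1)\geq8$ small jobs, which is impossible. So there are three traps, and at least $3\tau+3-(\tau-1)$ small jobs are needed. Hence $\tau=1$, and each trap has a small job that starts at time $3r$ or later. On the machine with three jobs, the first two start before $4r-2<3r$. Four small jobs start after both of them, so both are stretched. The third job is then late, a contradiction.
\end{proof}

Next, we show that a constant error already makes the prediction useless.

\begin{theorem}\label{thm:useless}
For $m\geq3$ and $\alpha^2\geq\frac{3m}{m-1}$, every non-preemptive algorithm has competitive ratio at least $2-\frac1m$, even for independent jobs. In particular, this holds for $m\geq4$ and $\alpha\geq2$.
\end{theorem}

\begin{proof}
Take $2m+1$ jobs with range $[1,r]$. Let $T=\frac{3m}{m-1}$, $y_i=1+\frac{i-1}{m-1}$ and $y_i'=3-y_i$. The first job started on $M_i$ gets processing time $y_i$, and the second gets $y_i'$. The first time that some machine starts a third job, this job gets processing time $T$, and the unused values are given to the remaining jobs. The makespan is at least $3+T$.

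The $m$ sets $\{T\}$, $\{y_1,y_2,y_3\}$, $\{y'_{m-2},y'_{m-1},y'_m\}$ and $\{y_{i+3},y'_i\}$, $1\leq i\leq m-3$, all have sum $T$. The ratio is therefore at least $\frac{3+T}{T}=2-\frac1m$.
\end{proof}

\section{Preemptive Scheduling}

In this section, precedence constraints are arbitrary. As for the PPRR \cite{BKLP23,CT25}, a schedule gives each available job a speed in $[0,1]$ at each time, and the speeds sum to at most $m$. The {\it mass} of an amount of work is that amount divided by $m$, so processing mass $\mu$ takes time at least $\mu$. We first give the lower bound.

\begin{theorem}\label{thm:lb}
For $\alpha\geq25$ and $m\geq\alpha^{10}$, every algorithm for preemptive non-clairvoyant scheduling with prediction and precedence constraints has competitive ratio at least $2-250\,\alpha^{-4}$.
\end{theorem}

\begin{proof}
Let $k=\lfloor r/4\rfloor\geq156$. There are $k^2$ layers. Layer $i$ has $k^3$ blocks $B_i(u,v,w)$, where $1\leq u,v,w\leq k$. A block consists of $m$ independent jobs with range $[k^{-3}/r,k^{-3}]$. They all precede one further job with range $[1/r,1]$, called the {\it link} of the block. The link of $B_i(\cdot,\cdot,w)$ precedes the jobs of $B_{i+1}(u,v,\cdot)$ if and only if $w\notin\{u,v\}$.

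{\it The adversary.} The block jobs of layer $i$ keep their maximum processing time until the first time $t_i$ at which they have received mass $1-4/k$ in total. Then the remaining requirement of each of them is divided by $r$. All processing times stay in range, and the blocks of the layer have total mass $\omega=1-\frac4k+\frac4{kr}$.

Call $u$ {\it light} for layer $i$ if the blocks $B_i(u,\cdot,\cdot)$ have total mass less than $\frac1{2k}$, or if $i>1$ and the blocks $B_{i-1}(\cdot,\cdot,u)$ do. Since $1-\omega<4/k$, at most $16$ indices are light.

There is a non-light index $u_i$ together with three blocks that are unfinished at $t_i$, have $u_i$ among their first two indices, and have distinct third indices. Otherwise, count the unfinished blocks according to whether the first index is non-light, only the second is, or neither is. This gives at most $2k^2+32k+256k<4k^2$ blocks, whereas at least $4k^2$ are unfinished.

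The links of these three blocks get processing time $\omega$, and all other links get $1/r$. Every block of layer $i+1$ is preceded by one of the three long links. Thus $t_{i+1}\geq t_i+\omega+1-4/k$, and the makespan is at least $k^2(\omega+1-4/k)\geq2\omega k^2-1$.

{\it An offline schedule.} Choose $u_{k^2+1}$ arbitrarily, and split the blocks of layer $i$ into four parts. Part 1 consists of the three chosen blocks, and part 2 of the other blocks $B_i(u_i,\cdot,\cdot)$. Part 4 consists of the blocks $B_i(\cdot,\cdot,u_{i+1})$ outside parts 1 and 2, and part 3 is the rest. Process the parts in order, layer after layer. A part of mass $\mu$ gets a slot of length $\mu+k^{-3}$, which suffices by McNaughton's rule \cite{McN59}. Each layer takes time $\omega+4k^{-3}$. For the moment, start the links of each part on extra machines at the end of its slot.

Part 2, and part 4 except in the last layer, have mass at least $\frac1{2k}-k^{-2}-3k^{-3}\geq\frac1r$. The slot of part 1 has length at most $4k^{-3}$. So the links of parts 1, 2 and 3 complete by the start of the next layer. The links of part 4 do not precede parts 1 and 2 of the next layer, and they complete before its part 3 starts. All precedence constraints are therefore respected.

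At most $2k^3$ extra machines are used, and $m\geq k^5$. Slowing everything down by the factor $1+2k^{-2}$ gives a schedule on $m$ machines of length at most $(\omega k^2+1)(1+2k^{-2})\leq\omega k^2+4$. The ratio is at least $2-10k^{-2}\geq2-250r^{-2}$.
\end{proof}

We now describe the algorithm Lowest Level First with Postponement (LLFP). Graham's bound is nearly tight only if the longest chains make almost no progress while the machines are busy. The LLFP looks for an early set of jobs $\mathcal Y$ and a later set $\mathcal X$ such that all chains from $\mathcal Y$ to $\mathcal X$ are short. It postpones $\mathcal Y$ slightly. The chains leading to $\mathcal X$ then advance while $\mathcal Y$ is processed, and the other chains catch up while $\mathcal X$ is processed.

We refer to jobs by their indices, and set
$$\beta=10^{-12}r^{-8},\qquad\Lambda=5\cdot10^9r^8.$$
Add a dummy job $0$ with $p_0=q_0=0$ that succeeds all other jobs. A {\it chain} is a totally ordered set of jobs, and its length is its total processing time. Let $H_j$ be the maximum length of a chain of predecessors of $j$, and let $x_j(t)$ be the work done on $j$ by time $t$. The {\it level} of an available job is $h_j(t)=H_j+x_j(t)$, which is known to the algorithm. Let $a(t)$ be the minimum level of an available job.

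A time is {\it narrow} if at most $\beta m$ jobs are available, and {\it wide} otherwise. A job is {\it pinned} from the first narrow time at which it is available until its completion. At most $\beta m$ jobs are pinned at any time.

Let $\underline p_j=\max\{0,q_j/\alpha-x_j(t)\}$ and $\overline p_j=\alpha q_j$. Then
$$p_j/r-x_j(t)\leq\underline p_j\leq p_j-x_j(t),\qquad p_j\leq\overline p_j\leq rp_j.$$
For a set of jobs, $\underline p(\cdot)$ and $\overline p(\cdot)$ denote the corresponding sums. Given $\gamma>0$, an available job is {\it ahead} at time $t$ if $h_j(t)\geq a(t)+2\gamma$.

A {\it certificate} at time $t$ is a triple $(\gamma,\mathcal Y,\mathcal X)$, where $\gamma>0$ and $\mathcal Y,\mathcal X$ are disjoint sets of uncompleted jobs with $0\notin\mathcal Y$, that satisfies the following conditions. All chains in these conditions consist of jobs uncompleted at time $t$.
\begin{itemize}
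\item[(C1)] $\underline p(\mathcal Y)\geq3\gamma m$. Moreover, either $\mathcal X=\{0\}$, or $0\notin\mathcal X$ and $\underline p(\mathcal X)\geq3\gamma m$.
\item[(C2)] $\underline\ell_k\geq\overline\ell_k+2\gamma$ for every $k\in\mathcal X$. Here $\underline\ell_k$ is the maximum of $\underline p(P)$ over chains $P$ of predecessors of $k$. The value $\overline\ell_k$ is the maximum of $\overline p(P)$ over chains $P$ that meet $\mathcal Y$, end in $\mathcal Y\cup\{k\}$ and contain no job that is ahead. An empty maximum is $0$.
\item[(C3)] $\overline p(P)\leq\Lambda\gamma$ for every chain $P$ that ends in $\mathcal X\cup\mathcal Y$.
\end{itemize}

{\bf Algorithm LLFP}

At any time at most one certificate is in force, and initially there is none. Let $\gamma(t)$ be its parameter $\gamma$, or $0$ if there is none.

1. When all jobs in $\mathcal X\cup\mathcal Y$ are completed, the certificate in force expires.

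2. As soon as a certificate with $\gamma\geq2\gamma(t)$ exists, put it in force, replacing the current one if any. Its conditions are not checked again later.

3. The {\it key} of an available job $j$ is $h_j(t)+\gamma(t)$ if $j$ belongs to the current set $\mathcal Y$, and $h_j(t)$ otherwise. Give speed $1$ to all pinned jobs. Give the remaining capacity to the other available jobs in increasing order of keys, up to speed $1$ each, with equal speeds for equal keys.

\medskip
The time interval during which a certificate is in force is a {\it phase}. The algorithm is well defined, for the following reasons. Between completions and changes of phase, speeds change only when two groups of equal keys merge. By (C1) and (C3), $\gamma$ lies in a fixed compact interval of positive numbers. Once $\mathcal X$, $\mathcal Y$ and a set of jobs required to be ahead are fixed, the conditions are non-strict piecewise linear inequalities in $t$ and $\gamma$ between completions. So the earliest time in Step 2 exists and can be found by a finite search. Each expiry involves a job completion and each replacement doubles $\gamma$, so there are finitely many phases.

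\begin{theorem}\label{thm:main}
For every $\alpha\geq1$, every $m$ and arbitrary known precedence constraints, the competitive ratio of the preemptive algorithm LLFP on instances with prediction error at most $\alpha$ is at most $2-10^{-24}\alpha^{-32}$. On all instances, whatever their error, it is at most $2-\frac1m$.
\end{theorem}

Fix an instance. Let $C$ be the makespan of the LLFP and $T$ the optimum. Let $W$ be the total mass and $L=H_0$ the maximum length of a chain, so that $W,L\leq T$. Functions of time are right-continuous. We regard the dummy job as available at time $C$, so that $a(C)=L$.

Let $N(t)$ be the amount of narrow time in $[0,t]$. The {\it credit} of an available job is $h_j(t)-N(t)$. Let
$$g(t)=a(t)-N(t)$$
be the minimum credit. All available jobs have speed $1$ at narrow times. Hence a credit is constant at narrow times and grows at the speed of the job at wide times. A newly released job has at least the credit of its last completed predecessor. So $g$ and $a$ are non-decreasing, and $g(0)=0$. Step 3 gives the following rule.

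\begin{itemize}
\item[(R)] If an unpinned job is processed at time $t$, then $t$ is wide and every available job with a smaller key has speed $1$. In particular, if its level exceeds $a(t)+\gamma(t)$, then $g$ grows at rate $1$.
\end{itemize}

For a job $k$ uncompleted at time $s$, its {\it blocking chain from $s$} is built as follows. Start with $k$. While the first job of the chain is released after $s$, prepend its last completed predecessor. From $s$ until the completion of $k$, exactly one job of this chain is available at each time. The credit of this current job never decreases, and it has speed $1$ at all narrow times.

\begin{lemma}\label{lem:graham}
$C\leq W+(1-\frac1m)L$ and $C\leq W+L-\beta g(C)$.
\end{lemma}

\begin{proof}
The difference $C-W$ is the integral of the unused fraction of the capacity. Whenever some capacity is unused, all available jobs have speed $1$, so $a$ grows at rate $1$. The unused fraction is at most $1-\frac1m$, which gives the first bound. If such a time is wide, then $g$ grows at rate $1$ and the unused fraction is at most $1-\beta$. Hence $C-W\leq N(C)+(1-\beta)g(C)=L-\beta g(C)$.
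\end{proof}

This proves the second claim of Theorem \ref{thm:main}. From now on the error is at most $\alpha$. We first bound the phases in terms of the growth of $g$.

\begin{lemma}\label{lem:phase}
A certificate with parameter $\gamma$ that is put in force at time $s$ stays in force only while $N(t)\leq N(s)+\Lambda\gamma$. The parameters of all phases sum to at most $2(g(C)+\beta C)$.
\end{lemma}

\begin{proof}
The first claim follows by applying (C3) to the blocking chains from $s$ of the jobs in $\mathcal X\cup\mathcal Y$. For the second, note that parameters at least double along each sequence of replacements, and the last certificate of the sequence expires. It therefore suffices to prove that a certificate that is put in force at $s$ and expires at $s'$ satisfies
$$\gamma\leq g(s')-g(s)+\beta(s'-s).$$
Suppose not, and let $g_0=g(s)$. Then $g<g_0+\gamma$ throughout $[s,s']$, and the work done on pinned jobs in this interval has mass less than $\gamma$.

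Call an available job {\it poor} while its credit is less than $g_0+2\gamma$. By (R), $g$ grows at rate $1$ whenever an unpinned job that is not poor is processed. Such work also has mass less than $\gamma$. By (C1), the set $S_Y$ of times in the phase at which a poor unpinned job of $\mathcal Y$ is processed has measure at least $\gamma$. The same holds for the corresponding set $S_X$, unless $\mathcal X=\{0\}$.

Let $k\in\mathcal X$ be poor at a time $t\in[s,s']$. Every job that is unreleased at $s$ has an available predecessor, so $H_k\geq a(s)+\underline\ell_k$ whenever $\underline\ell_k>0$. By (C2), $H_k\geq a(s)+\overline\ell_k+2\gamma$. Since $k$ is poor, this gives
$$N(t)-N(s)>\overline\ell_k.$$
Consider the blocking chain from $s$ of a job that is poor at some time of the phase. It contains no job that was ahead at $s$, because credits along it never decrease. If its last job is not completed before $t$, its length is at least $N(t)-N(s)>\overline\ell_k$. The definition of $\overline\ell_k$ now gives two facts:
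\begin{itemize}
\item[(i)] every job of $\mathcal Y$ that is ever poor in the phase is completed before $t$;
\item[(ii)] the blocking chain of $k$ from $s$ avoids $\mathcal Y$.
\end{itemize}
By (i), $S_Y\subseteq[s,t]$. Each time $t'\in S_Y$ is wide, and an unpinned job with key at least $a(t')+\gamma$ is processed at $t'$. By (ii) and (R), the current job of the blocking chain of $k$ then has speed $1$ or already has credit at least $g_0+\gamma$. As $S_Y$ has measure at least $\gamma$, the credit of $k$ at time $t$ is at least $g_0+\gamma>g(t)$.

If $\mathcal X=\{0\}$, this is a contradiction, since the dummy job has credit $g(C)$ at time $s'=C$. Otherwise let $t\in S_X$. The jobs of minimum level are poor, so by (i) they are not in $\mathcal Y$. Their key $a(t)$ is thus smaller than the key of the poor unpinned job of $\mathcal X$ that is being processed. By (R), $g$ grows at rate $1$ throughout $S_X$, contradicting $g(s')<g_0+\gamma$.
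\end{proof}

Since $\beta^2=10^{-24}\alpha^{-32}$, we assume for the rest of the section that
\begin{equation}\label{eq:assume}
C>(2-\beta^2)T,
\end{equation}
and derive a contradiction. By Lemma \ref{lem:phase}, the algorithm can then find only few certificates. We will deduce that the optimal schedule processes most of the work in nearly the same order as the LLFP, with pauses that are too long for it to finish by time $T$.

Write $N=N(C)$. Lemma \ref{lem:graham} and (\ref{eq:assume}) give
$$g(C)<\beta T,\qquad W,L>(1-\beta^2)T,\qquad(1-2\beta)T<N\leq T,\qquad C\leq2T.$$
Set
$$\theta=\frac1{8r^2},\qquad\kappa=\frac\theta{40},\qquad\eta=\frac1{2\Lambda}=100\beta.$$

{\it Regular jobs.} A {\it wide period} is a maximal interval of wide times. Its {\it position} is the constant value of $N(t)$ on it. A job $j\neq0$ that is never pinned is available within a single wide period, whose position we denote by $\pi(j)$. Such a job is {\it regular} if $h_j(t)\leq a(t)+\gamma(t)$ at some time when it is processed.

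By (R), the jobs that are never pinned and not regular have mass at most $g(C)$. A job that is ever pinned and is available in a wide period is also available just before or just after that period. So at most $2\beta m$ such jobs are available at any time, and their total mass is at most $2\beta C$. Hence the regular jobs have mass at least $(1-6\beta)T$.

{\it Elements.} An {\it element} is a pair $(j,\xi)$ with $j$ regular and $0<\xi\leq p_j$. We measure sets of elements by their mass $d\xi/m$, denoted by $\nu$. For $x=(j,\xi)$ let $\pi(x)=\pi(j)$. Let $\sigma(x)$ be the first time at which a fixed optimal schedule has done $\xi$ units of job $j$.

We add one indivisible element for the dummy job, with mass $T$, position $\pi(0)=N$ and $\sigma=T$. The total mass of the elements is at most $2T$. Credits are non-negative, so $\sigma(x)\geq H_j\geq\pi(x)$ for every element $x$ of a job $j$. Define
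$$\phi(x)=\sigma(x)-\theta\pi(x).$$
For an interval $I$, let $\nu(I)$ be the mass of the elements with position in $I$.

{\it Good points and dense points.} Let $\Gamma(I)$ be the total increase of $g$ over the times $t$ with $N(t)\in I$, plus the parameters of the phases that start at those times. By Lemma \ref{lem:phase}, $\Gamma(\mathbb R)\leq7\beta T$. A point $b\in[0,N]$ is {\it good} if
$$\Gamma([b-w,b+w])\leq\eta w\quad\mbox{and}\quad\nu([b-w,b+w])\leq40w\qquad\mbox{for all }w>0.$$
A point $c\in[0,N]$ is {\it dense} if
$$\nu([c-w,c])\geq2\kappa w\quad\mbox{and}\quad\nu([c,c+w])\geq2\kappa w\qquad\mbox{for all }0<w\leq T.$$
Every dense point is one of the finitely many positions, and $N$ is dense.

Any finite family of intervals has a subfamily with the same union that covers each point at most twice. This yields the usual maximal inequality: for a finite measure $\mu$, the points $b$ with $\mu([b-w,b+w])>\lambda w$ for some $w$ have measure at most $4\mu(\mathbb R)/\lambda$. The good points therefore have measure at least
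\begin{equation}\label{eq:good}
(1-2\beta)T-0.28T-0.2T\geq T/2.
\end{equation}
Each position that is not dense lies in an interval $I\subseteq[-T,2T]$ with $\nu(I)<2\kappa|I|$. By the same covering fact, the elements at such positions have mass at most $12\kappa T$.

The next lemma says that $\phi$ has no large inversion near a good point.

\begin{lemma}\label{lem:inversion}
Let $b$ be good, let $z>0$, and suppose that $I=[b-5z,b+5z]$ contains a dense point. Let $Y$ and $X$ be sets of elements with positions in $I$, and let the positions of $Y$ lie in an interval of length $2z$. If
$$\pi(x)\geq\pi(y)+z\quad\mbox{and}\quad\phi(x)\leq\phi(y)\qquad\mbox{for all }x\in X,\ y\in Y,$$
then $\nu(Y)<\kappa z$ or $\nu(X)<\kappa z$.
\end{lemma}

\begin{proof}
Suppose that both masses are at least $\kappa z$. We construct a certificate that Step 2 would have put in force. Let
$$d=\theta z,\qquad\gamma=\frac{\kappa d}{18r},\qquad e=5\eta z.$$
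Then $4e\leq\gamma\leq d/3$. Since $b$ is good, $g$ increases by at most $e$ while $N(t)\in I$. By Lemma \ref{lem:phase}, a parameter $\gamma'$ in force at such a time satisfies $\gamma'\leq\eta(5z+\Lambda\gamma')=e+\gamma'/2$. Hence
\begin{equation}\label{eq:gamma}
\gamma(t)\leq2e\qquad\mbox{whenever }N(t)\in I.
\end{equation}

Choose $Y'\subseteq Y$ of mass at least $\kappa d/3=6r\gamma$ whose positions lie in an interval $[b_0,b_0+d]$, where $b_0$ is the smallest of them. Let $t_0$ be the start of the wide period at position $b_0$, and let $g_0=g(t_0)$. Let $t_1$ be the first time by which wide time $3\gamma$ has elapsed since $t_0$. Some of $Y'$ is still unprocessed at $t_1$, so $N(t_1)\leq b_0+d$.

Let $\mathcal Y$ consist of the jobs that have an element in $Y'$ and are uncompleted at $t_1$. Let $\mathcal X=\{0\}$ if $X$ contains the dummy element, and otherwise let $\mathcal X$ consist of the jobs that have an element in $X$. The jobs of $\mathcal X$ are released after $t_1$, since their positions are at least $b_0+z$. We claim that $(\gamma,\mathcal Y,\mathcal X)$ is a certificate at time $t_1$. Step 2 then ensures $\gamma<2\gamma(t_1)\leq4e$, which is the desired contradiction.

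We need two facts. The first is
\begin{equation}\label{eq:end}
H_k+p_k\leq\pi(k)+g_0+3e\qquad\mbox{for all }k\in\mathcal X\cup\mathcal Y.
\end{equation}
For $k=0$ this follows from $H_0=N+g(C)$. For a regular $k$, let $t$ be the supremum of the times $t'$ at which $k$ is processed with level at most $a(t')+\gamma(t')$. By (\ref{eq:gamma}), $H_k+x_k(t)\leq a(t)+2e$. After $t$, rule (R) shows that $a$ grows at rate $1$ whenever $k$ is processed. So $H_k+p_k\leq a(t'')+2e$ at the completion time $t''$ of $k$. Since $a(t'')\leq\pi(k)+g_0+e$, this proves (\ref{eq:end}).

Second, a job that is released before $t_0$ and uncompleted at $t_1$ is pinned throughout $[t_0,t_1]$. Its credit at $t_1$ is at least $g_0+3\gamma\geq g(t_1)+2\gamma$, so it is ahead. Consequently,
\begin{equation}\label{eq:start}
H_j\geq a(t_0)=b_0+g_0\quad\mbox{if $j$ is uncompleted and not ahead at }t_1.
\end{equation}

{\it Condition (C1).} The jobs with an element in $Y'$ are processed only at wide times from $t_0$ on. Hence $\underline p(\mathcal Y)/m\geq\nu(Y')/r-3\gamma\geq3\gamma$. If $\mathcal X\neq\{0\}$, then $\underline p(\mathcal X)/m\geq\kappa z/r\geq3\gamma$.

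{\it Condition (C2).} Let $k\in\mathcal X$ and $\Delta=\pi(k)-b_0\geq z$. The blocking chain of $k$ from $t_1$, without $k$ itself, has length at least $\pi(k)-N(t_1)\geq\Delta-d$. Its first job $j$ is not ahead at $t_1$, since otherwise $H_k\geq\pi(k)+g_0+2\gamma$, contrary to (\ref{eq:end}). By (\ref{eq:start}),
$$x_j(t_1)\leq a(t_1)+2\gamma-a(t_0)\leq d+e+2\gamma\leq2d.$$
The other jobs of the chain have not started, so $\underline\ell_k\geq\Delta/r-3d$.

Now consider a chain in the definition of $\overline\ell_k$, and let $i$ be its last job in $\mathcal Y$. By (\ref{eq:end}) and (\ref{eq:start}), the part up to and including $i$ has length at most $d+3e\leq2d$. If the chain continues to $k$, take an element $y\in Y'$ of $i$ and an element $x\in X$ of $k$. The optimal schedule processes the jobs strictly between $i$ and $k$ one after another within $[\sigma(y),\sigma(x)]$. Since $\phi(x)\leq\phi(y)$, their total length is at most
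$$\sigma(x)-\sigma(y)\leq\theta(\pi(x)-\pi(y))\leq\theta\Delta.$$
Finally, $H_k\geq\pi(k)+g_0$ and (\ref{eq:end}) give $p_k\leq3e\leq d$. Thus $\overline\ell_k\leq r(3d+\theta\Delta)$. Using $2\gamma\leq d\leq\theta\Delta$, we obtain
$$\underline\ell_k-\overline\ell_k-2\gamma\geq\Delta/r-8r\theta\Delta=0.$$

{\it Condition (C3).} Consider a chain of jobs uncompleted at $t_1$ that starts with $j$ and ends with $k\in\mathcal X\cup\mathcal Y$. Let $t'$ be the release time of $j$, and let $E=\max\{5z,b-N(t')\}$. Since $b$ is good, $g(t')\geq g_0-\eta E$. Hence $H_j\geq a(t')\geq b-E+g_0-\eta E$. By (\ref{eq:end}), the chain has length at most $(1+\eta)E+6z$.

We claim that $E\leq212z/\kappa$, and may assume $E>5z$. Job $j$ is pinned throughout all wide periods with positions in $(b-E,b-5z)$. Their total duration is at least the mass of their elements. If $c\in I$ is dense, this mass is at least
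$$\nu((b-E,c])-\nu(I)\geq2\kappa(E-5z)-200z\geq2\kappa E-201z.$$
So the credit of $j$ at $t_0$ is at least $g_0+(2\kappa-\eta)E-201z$. On the other hand, it is at most $H_k+p_k-b_0\leq g_0+11z$. As $\eta\leq\kappa$, the claim follows.

The chain therefore has length at most $250z/\kappa$. Its $\overline p$-value is at most
$$\frac{250rz}{\kappa}=\frac{4500r^2}{\kappa^2\theta}\,\gamma<4\cdot10^9r^8\gamma\leq\Lambda\gamma.$$
This proves (C3) and the lemma.
\end{proof}

A {\it gap} is the open interval between two consecutive dense points. It is {\it good} if it contains a good point. Applying Lemma \ref{lem:inversion} at successive scales shows that a good gap nearly separates the values of $\phi$ on its two sides.

\begin{lemma}\label{lem:cut}
For every good gap $(c,c')$ of length $\ell$, there is a threshold $v$ with the following property. Call an element {\rm high} if $\phi>v$ and {\rm low} otherwise. For all $0\leq w\leq T$, the high elements with positions in $[c-w,c]$ have mass at most $\kappa(w+\ell)$, and so do the low elements with positions in $[c',c'+w]$.
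\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:inversion} with a good point $b$ of the gap and with $z\geq\ell$, so that $I$ contains $[c-4z,c'+4z]$. Since $c$ is dense, $\nu([c-2\ell,c])\geq2\kappa\ell$. Let $v$ be the least number such that the elements in $[c-2\ell,c]$ with $\phi>v$ have mass at most $\kappa\ell$. Those with $\phi\geq v$ then have mass at least $\kappa\ell$. Taking them as $Y$, with $z=\ell$, shows that the low elements in $[c',c'+2\ell]$ have mass less than $\kappa\ell$.

So the following statement holds for $z=\ell$: the high mass in $[c-2z,c]$ and the low mass in $[c',c'+2z]$ are both at most $\kappa z$. Suppose that it holds for some $z$ with $\ell\leq z\leq T$.

Since $c'$ is dense, the high elements in $[c',c'+z]$ have mass at least $\kappa z$. Taking them as $Y$ shows that the low mass in $(c'+2z,c'+4z]$ is less than $\kappa z$. Similarly, the low elements in $[c-z,c]$ have mass at least $\kappa z$. Taking them as $X$ shows that the high mass in $[c-4z,c-2z)$ is less than $\kappa z$. Thus the statement holds for $2z$.

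Given $w$, use the least $z\in\{\ell,2\ell,4\ell,\ldots\}$ with $2z\geq w$. It satisfies $z\leq\max\{\ell,w\}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to refute (\ref{eq:assume}). Fix a threshold for every good gap by Lemma \ref{lem:cut}, and delete three kinds of elements.

First, delete the elements whose position is not dense. They have mass at most $12\kappa T$.

Second, delete each element that is low for some good gap to its left. To bound their mass, let $(c_1,c_1'),\ldots,(c_s,c_s')$ be, from left to right, the good gaps whose threshold exceeds the thresholds of all earlier good gaps. Put $c'_{s+1}=N$. Each such element is low for the last of these gaps to its left. By Lemma \ref{lem:cut}, their mass is at most
$$\sum_{i=1}^s\kappa\big((c'_{i+1}-c'_i)+(c'_i-c_i)\big)\leq2\kappa T.$$

Third, delete each element that is high for some good gap to its right. By the symmetric argument, their mass is at most $2\kappa T$.

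In total we delete mass at most $16\kappa T<T$, so the dummy element survives. The other surviving elements have mass at least $(1-6\beta-16\kappa)T$.

The good gaps divide the surviving elements into classes by position, and we ignore empty classes. If $y$ lies in an earlier class than $x$, then $y$ is low and $x$ is high for a good gap between them. Hence
$$\sigma(x)-\sigma(y)>\theta(\pi(x)-\pi(y)).$$
The optimal schedule thus processes the classes in order. Between two consecutive classes there is a time interval in which it processes no surviving element. The length of this interval is at least $\theta$ times the total length of the good gaps between the two classes. Since $\sigma\geq\pi$, there is also such an interval before the first class, of length at least the smallest position in that class. The last class contains the dummy element, which has position $N$ and $\sigma=T$.

All but finitely many good points lie in good gaps or before the first dense point. By (\ref{eq:good}), the time intervals just found have total length at least $\theta T/2=20\kappa T$. They are disjoint and lie in $[0,T]$. So the surviving elements other than the dummy have mass at most $(1-20\kappa)T$. This is a contradiction, because $6\beta<4\kappa$.
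\end{proof}

\begin{thebibliography}{99}

\bibitem{AC26} Ayalon O., Cohen I. R., The exact robustness of Smith's rule with predicted processing times. arXiv:2610.32197, 2026.

\bibitem{BEFMX26} Bampis E., Escoffier B., Fotakis D., Mitropoulos G., Xefteris M., What to predict for efficient scheduling on parallel machines. arXiv:2611.13980, 2026.

\bibitem{BKLP23} Bampis E., Kononov A., Lucarelli G., Pascual F., Non-clairvoyant makespan minimization scheduling with predictions. {\it Proceedings of the 34th International Symposium on Algorithms and Computation}, 9:1--9:15, 2023.

\bibitem{BN15} Bazzi A., Norouzi-Fard A., Towards tight lower bounds for scheduling problems. arXiv:1507.01906, 2015.

\bibitem{Brent74} Brent R. P., The parallel evaluation of general arithmetic expressions. {\it Journal of the ACM}, 21, 201--206, 1974.

\bibitem{CT25} Chen T., Tan Z., Tighter bounds on non-clairvoyant parallel machine scheduling with prediction to minimize makespan. arXiv:2504.10945, 2025.

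\bibitem{EKKRV00} Erg\"un F., Kannan S., Kumar S. R., Rubinfeld R., Viswanathan M., Spot-checkers. {\it Journal of Computer and System Sciences}, 60, 717--751, 2000.

\bibitem{GGKS19} Garg N., Gupta A., Kumar A., Singla S., Non-clairvoyant precedence constrained scheduling. arXiv:1905.02133, 2019.

\bibitem{Graham66} Graham R. L., Bounds for certain multiprocessing anomalies. {\it Bell System Technical Journal}, 45, 1563--1581, 1966.

\bibitem{LS77} Lam S., Sethi R., Worst case analysis of two scheduling algorithms. {\it SIAM Journal on Computing}, 6, 518--536, 1977.

\bibitem{LLMS23} Lassota A., Lindermayr A., Megow N., Schl\"oter J., Minimalistic predictions to schedule jobs with online precedence constraints. arXiv:2301.12863, 2023.

\bibitem{McN59} McNaughton R., Scheduling with deadlines and loss functions. {\it Management Science}, 6, 1--12, 1959.

\bibitem{MV22} Mitzenmacher M., Vassilvitskii S., Algorithms with predictions. {\it Communications of the ACM}, 65(7), 33--35, 2022.

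\bibitem{SWW95} Shmoys D. B., Wein J., Williamson D. P., Scheduling parallel machines on-line. {\it SIAM Journal on Computing}, 24, 1313--1331, 1995.

\bibitem{Svensson11} Svensson O., Hardness of precedence constrained scheduling on identical machines. {\it SIAM Journal on Computing}, 40, 1258--1274, 2011.

\bibitem{ZLZ22} Zhao T., Li W., Zomaya A. Y., Uniform machine scheduling with predictions. {\it Proceedings of the 32nd International Conference on Automated Planning and Scheduling}, 2022.

\bibitem{ZZ26} Zhao T., Zomaya A. Y., On smoothness bounds for non-clairvoyant scheduling with predictions. {\it International Conference on Learning Representations}, 2026.

\end{thebibliography}

\end{document}
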